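# Cognitive Radio Networks with Priority Tiers: The Degrees-of-Freedom Region for Generic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degrees-of-freedom (DoF) region is determined for $K$-user single-antenna Gaussian interference channels whose users are ranked in tiers, each sender knowing noncausally the messages of all higher tiers. The gains are real, constant and algebraically independent, which covers almost all gain matrices. The number and sizes of the tiers are arbitrary, so cumulative, primary-only and cognitive-only message sharing are special cases. A tuple in $[0,1]^K$ is achievable if and only if every set of users in an explicit family receives at most half a DoF per member. The sets of even size give known outer bounds. The sets of odd size give new ones, which cannot be omitted in general. Achievability is shown by real interference alignment with precoders that are differential operators. For such gains, a closed form for the sum DoF follows. It also follows that $p\ge3$ users with one cognitive helper have exactly $(p+1)/2$ DoF, including the case of even $p$ left open in earlier work.

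## I. Introduction

In an overlay cognitive radio network, a secondary sender knows primary messages in advance and uses them to manage interference [2]. Nagananda, Mohapatra, Murthy and Kishore [1] extended this model to three users in three ways: cumulative (CuMS), primary-only (PrMS) and cognitive-only (CoMS) message sharing. They derived inner and outer bounds and examined what a rate guarantee for one user costs the others.

The three mechanisms have a common description. Rank the users in tiers, and let each sender know its own message and those of all tiers above its own. There are exactly three ways to rank three users in more than one tier, and they are CuMS, PrMS and CoMS. This suggests the following question. *For an arbitrary ranking of any number of users, which rate trade-offs are possible at high signal-to-noise ratio?* We answer it for generic gains.

*Related work:* Maamari, Tuninetti and Devroye [3], [4] found the sum capacity of the symmetric $K$-user CuMS channel to within a constant gap and compared it with that of CoMS. Sum DoF with message sharing were studied by Cadambe and Jafar [5] and by Lapidoth, Shamai and Wigger [6]. Annapureddy, El Gamal and Veeravalli [7] gave an outer bound on the DoF region for arbitrary message assignments. For a single tier, the region is known for almost all gains [10], [11].

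When the cognitive user of CoMS has no message, one obtains the interference channel with a cognitive relay, or helper [8], [9]. For $p\ge3$ primary users, Wang and Sezgin [9] showed that its sum DoF is $(p+1)/2$ if $p$ is odd. For even $p$ they placed it between $(p+1)/2$ and $p^2/(2(p-1))$.

*Our contribution:* For every tier structure and every gain matrix with algebraically independent entries, we show that the DoF region is the polytope (2) below.

The coding scheme uses polynomials in the gains as signals, as in real interference alignment [10], and self-similar inputs, as in [11], [12]. We design it in the reversed network, following the use of reciprocity in [7]. The additional ingredient is differentiation with respect to a gain, which copies a symbol into an unused slot at one antenna only. The inequalities of (2) guarantee that there are enough unused slots.

The outer bound adds to that of [7] a family of inequalities for sets of odd size. Their proof uses submodularity of entropy on subspaces, in the spirit of Han's inequality [14] and of genie chains [15]. The half-integrality of fractional matroid matchings [16] suggested which inequalities to look for.

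Section II describes the model. Section III proves achievability and Section IV the matching outer bound. Section V gives corollaries and examples, and Section VI concludes. The corollaries are proved in the Appendix.

## II. Channel Model and Preliminaries

### A. Message-Sharing Mechanisms

The users $1,\dots,K$, with $K\ge2$, are divided into consecutive nonempty tiers $G_1,\dots,G_J$. We number from the most cognitive tier up to the primary tier, which reverses the order of [1]. Put
$$B_j=\bigcup_{i<j}G_i,\qquad U_j=\bigcup_{i>j}G_i,\qquad t_j=|B_j|.$$
Sender $r\in G_j$ knows its message $m_r$ and the messages of $U_j$. Equivalently, $m_r$ is known to the senders in $B_j\cup\{r\}$. Receiver $r$ wants $m_r$ and has no side information. CuMS, PrMS and CoMS have tier sizes $(1,\dots,1)$, $(K-1,1)$ and $(1,K-1)$, respectively.

### B. The Gaussian Channel

The outputs are
$$Y_r=\sum_{s=1}^K a_{rs}X_s+Z_r,\qquad Z_r\sim\mathcal N(0,1),$$
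with noise independent of the inputs and across time. The gain matrix $\mathbf A=(a_{rs})$ is real, constant and known everywhere. We call it *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic, and every square submatrix of a generic matrix is invertible.

Each sender has average power $P$. Messages are independent and uniform, encoders are deterministic, and achievable rates are defined by vanishing average error probability. The DoF region $\mathfrak D$ is the closure of the set of limits, as $P\to\infty$, of achievable rate tuples divided by $\frac12\log P$. For a vector $d$ and a set $W$ we write $d(W)=\sum_{r\in W}d_r$.

### C. Balanced Sets

Consider a set of users of the form
$$W=B_j\cup S\cup T,\qquad S\subseteq G_j,\quad T\subseteq U_j,$$
and put
$$q=|W|-2t_j,\qquad q'=|W|-2|T|. \tag{1}$$
Note that $q+q'=2|S|$. We call $W$ *balanced* if it has such a representation in which neither $q$ nor $q'$ is negative or equal to $1$. Define
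$$\mathfrak P=\Big\{d\in[0,1]^K:\ d(W)\le \tfrac12|W|\ \text{ for every balanced } W\Big\}. \tag{2}$$

**Lemma 2.1.** Suppose that $q,q'\ge0$ and that one of them equals $1$. Then adding to $W$, or removing from $W$, any one user of $G_j\cup U_j$ gives a balanced set.

*Proof.* Both numbers are odd, and each changes by exactly one. ∎

### D. Channel Modification

We first work in a noiseless network with the direction of transmission reversed. Let $h=(h_{rs})$ be a $K\times K$ matrix of indeterminates and let $\mathbb F=\mathbb Q(h)$. Let $\mathcal O$ be the ring of linear differential operators in these variables with coefficients in $\mathbb F$.

There are $N$ *slots*. User $r$ holds a vector of *symbols* $x_r=(x_r(1),\dots,x_r(N))\in\mathbb F^N$, and antenna $s$ observes
$$y_s=\sum_r h_{rs}\,\Omega x_r,$$
where $\Omega$ is an invertible $N\times N$ matrix over $\mathcal O$ to be chosen. Put $u_s=\sum_r h_{rs}x_r$.

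A *move* $\gamma$ consists of an antenna $s_\gamma$, a *source* slot $\alpha_\gamma$, a *target* slot $\beta_\gamma>\alpha_\gamma$, and a linear form $\sum_r c_{\gamma r}x_r(\alpha_\gamma)$ with $c_{\gamma r}\in\mathbb Z[h]$. The next lemma adds this form to the target slot at that antenna, up to triangular corrections.

**Lemma 2.2.** For every ordered finite list of moves there is an $\Omega$ such that
$$\Omega^{-1}y_s=u_s+\sum_{\gamma:\,s_\gamma=s}v_\gamma z_\gamma,\qquad z_\gamma=\sum_r c_{\gamma r}\big(x_r(\alpha_\gamma)+\varepsilon_{\gamma r}\big). \tag{3}$$
Here $\varepsilon_{\gamma r}$ is an $\mathcal O$-linear combination of the $x_r(\ell)$ with $\ell<\alpha_\gamma$. The column $v_\gamma\in\mathcal O^N$ has entry $1$ in slot $\beta_\gamma$ and entry $0$ in all lower slots. Moreover:

1. if no later move has target $\alpha_\gamma$, then all $\varepsilon_{\gamma r}$ vanish;
2. if no later move has source $\beta_\gamma$, then $v_\gamma$ is the unit vector $e_{\beta_\gamma}$.

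*Proof.* Let $\partial_\gamma=\sum_r c_{\gamma r}\,\partial/\partial h_{rs_\gamma}$ and $E_\gamma=I-e_{\beta_\gamma}e_{\alpha_\gamma}^{\mathsf T}\partial_\gamma$. The matrix $e_{\beta_\gamma}e_{\alpha_\gamma}^{\mathsf T}$ has square zero. Hence $E_\gamma^{-1}=I+e_{\beta_\gamma}e_{\alpha_\gamma}^{\mathsf T}\partial_\gamma$, and the product rule gives
$$E_\gamma^{-1}h_{rs}E_\gamma=h_{rs}I+\mathbf 1\{s=s_\gamma\}\,c_{\gamma r}\,e_{\beta_\gamma}e_{\alpha_\gamma}^{\mathsf T}.$$
Take $\Omega=E_1E_2\cdots$ and $\Omega_\gamma=E_{\gamma+1}E_{\gamma+2}\cdots$. Conjugating by one factor at a time yields (3), with
$$v_\gamma=\Omega_\gamma^{-1}e_{\beta_\gamma},\qquad z_\gamma=\sum_r c_{\gamma r}\,e_{\alpha_\gamma}^{\mathsf T}\Omega_\gamma x_r.$$
The matrices $\Omega_\gamma$ and their inverses are lower triangular with unit diagonal. Finally, $e_\alpha^{\mathsf T}E_\gamma=e_\alpha^{\mathsf T}$ unless $\alpha=\beta_\gamma$, and $E_\gamma^{-1}e_\beta=e_\beta$ unless $\beta=\alpha_\gamma$. This proves the two numbered claims. ∎

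The next lemma concerns a single slot. It explains why the value $1$ is excluded in the definition of a balanced set.

**Lemma 2.3.** Let $W=B_j\cup S\cup T$ be as in Lemma 2.1. For scalar variables $x_r$, $r\in S\cup T$, put $\tilde u_s=\sum_{r\in S\cup T}h_{rs}x_r$. There are $(q-1)/2$ linear forms with coefficients in $\mathbb Z[h]$ such that, for each $r\in S$, the variable $x_r$ is an $\mathbb F$-linear combination of these forms and of the $\tilde u_s$ with $s\in B_j\cup\{r\}$.

*Proof.* There are $t_j+q$ variables. If $q=1$, the $t_j+1$ forms $\tilde u_s$, $s\in B_j\cup\{r\}$, determine all of them.

If $q'=1$, then $q=2|S|-1$. The forms $\tilde u_s$ ($s\in B_j\cup S$) and $x_r$ ($r\in S$) outnumber the variables by one. So there is a nontrivial relation with coefficients in $\mathbb Z[h]$,
$$\sum_{r\in S}(\lambda_rx_r+\mu_r\tilde u_r)=\sum_{s\in B_j}\mu_s\tilde u_s .$$
Omitting any one $x_r$ from these forms leaves a basis, because the square submatrix of $h$ with rows $T\cup\{r\}$ and columns $B_j\cup S$ is invertible. Hence every $\lambda_r$ is nonzero. Choose all but one of the $|S|$ forms $\lambda_rx_r+\mu_r\tilde u_r$. The relation supplies the remaining one, and $\tilde u_r$ then gives $x_r$. ∎

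## III. Achievability Theorem and Proof

**Theorem 3.1.** For every tier structure and every generic $\mathbf A$, we have $\mathfrak P\subseteq\mathfrak D$.

*Proof.* Rational points are dense in $\mathfrak P$, so fix a rational $d\in\mathfrak P$. Choose an even $N$ for which all $b_r=Nd_r$ are integers. Thus
$$b(W)\le N|W|/2\quad\text{for every balanced }W. \tag{4}$$
User $r$ *occupies* slots $1,\dots,b_r$, and its other symbols are zero. We call it *large* if $b_r>N/2$.

In Parts A–C we choose moves so that, for $r\in G_j$, the antennas $B_j\cup\{r\}$ recover $x_r$. In Parts D and E we turn this into a code for the Gaussian channel.

### A. Thresholds

Let
$$p_j(\ell)=|\{r\in U_j:b_r\ge\ell\}|,\qquad g_j(\ell)=|\{r\in G_j:b_r\ge\ell\}|,$$
where $U_0$ is the set of all users. Let $\tau_j$ be the highest slot $\ell$ with $p_{j-1}(\ell)>t_j$, or $0$ if there is none. Let $k$ be the first tier for which
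$$p_k(N/2+1)\le t_k+g_k(N/2+1).$$
It exists because $p_J=0$. We give each tier a threshold $\theta_j\in[N/2,N]$. The slots $N-\theta_j<\ell\le\theta_j$ form the *window* of tier $j$.

*Tiers $j<k$.* Let $\theta_j$ be the least integer $\theta\in[N/2,N]$ with $p_j(\theta+1)\le t_j+g_j(N-\theta)$. The value $\theta=N$ qualifies. Then
$$p_j(\theta_j+1)\le t_j+g_j(N-\theta_j)\le t_{j+1},\qquad p_j(\theta_j)>t_j+g_j(N-\theta_j+1). \tag{5}$$
The last inequality follows from minimality if $\theta_j>N/2$, and from $j<k$ if $\theta_j=N/2$. Since $p_{j-1}\ge p_j$, (5) gives
$$\tau_1\ge\theta_1\ge\tau_2\ge\dots\ge\theta_{k-1}\ge\tau_k. \tag{6}$$

*Tier $k$.* Let $W_*$ consist of $B_k$ and the large users of $G_k\cup U_k$. Let $q,q'$ be its parameters (1) at tier $k$. The choice of $k$ means that $q'\ge0$. Call tier $k$ *exceptional* if $q\ge1$ and $1\in\{q,q'\}$. Put $\theta_k=N/2+\delta$, where
$$\delta=\min_{r\in G_k\cup U_k}|b_r-N/2|$$
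in the exceptional case and $\delta=0$ otherwise. Among the users outside $B_k$, each slot of this window is occupied by exactly the $t_k+q$ large ones.

*Tiers $j>k$.* Put $\theta_j=N/2$, so that the window is empty. Here $\tau_j\le\theta_j$, because $p_{j-1}(N/2+1)\le p_k(N/2+1)\le t_{k+1}\le t_j$.

### B. Choice of the Moves

For each $s\in G_j$ and each $\ell\le\min(b_s,N-\theta_j)$, we use a move at antenna $s$ with form $x_s(\ell)$ and target $\theta_j+\ell$. These are the *own moves* of $s$.

In addition, tier $j$ *requests* the following forms from the tiers below it:

- **(a)** in each slot $\theta_j<\ell\le\tau_j$, the symbols of any $p_{j-1}(\ell)-t_j$ of the users outside $B_j$ that occupy it;
- **(b)** if $j<k$, the symbols of the users of $G_j$ in the window slots that they occupy;
- **(c)** if $j=k$ is exceptional, in each window slot, the $(q-1)/2$ forms given by Lemma 2.3 for $W_*$.

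Every request of tier $j$ lies in a slot $\ell\le\tau_j$. Tiers $j>k$ make no requests.

Each tier $j<k$ *offers* the following positions $(s,\ell)$ with $s\in G_j$:

- all positions with $\ell>\theta_j$ that are not targets of own moves;
- in each slot $\tau_{j+1}<\ell\le\theta_j$, the positions at any $t_{j+1}-p_j(\ell)$ antennas of $G_j$.

The second choice is possible because $t_j<p_j(\ell)\le t_{j+1}$ in these slots. We call positions of the second kind *low*.

**Lemma 3.2.** The requests can be assigned to distinct offered positions so that each request is served by a tier below the one that makes it.

*Proof.* Let $D_j$ and $F_j$ be the numbers of requests and of offered positions of tier $j$. Assigning greedily in the order $j=1,2,\dots$, it suffices to show that
$$\sum_{i\le j}D_i\le\sum_{i<j}F_i\quad\text{whenever }D_j>0. \tag{7}$$
Put $\Lambda_j=\sum_{\ell=1}^N\min(p_{j-1}(\ell),t_j)$. For $j<k$ put
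$$f_j=t_j\theta_j+\sum_{r\in U_j}(b_r-\theta_j)^++\sum_{r\in G_j}(b_r+\theta_j-N)^+.$$

Fix $j<k$. Each slot $\ell\le\theta_j$ contributes $t_j$ to $\Lambda_j$. Each higher slot contributes a total of $p_{j-1}(\ell)$ to $\Lambda_j$ and to the requests (a). Adding the requests (b) gives
$$D_j+\Lambda_j=f_j.$$
Likewise, each slot $\ell\le\theta_j$ contributes a total of $t_{j+1}$ to $\Lambda_{j+1}$ and to the low positions. Each higher slot contributes $p_j(\ell)$ to $\Lambda_{j+1}$. Therefore
$$\begin{aligned}F_j+\Lambda_{j+1}&=t_{j+1}\theta_j+\sum_{r\in U_j}(b_r-\theta_j)^++\sum_{s\in G_j}(N-\theta_j-b_s)^+\\&=f_j+N|G_j|-b(G_j).\end{aligned}$$
Subtracting and telescoping, with $\Lambda_1=0$, we find for every $j\le k$ that
$$\sum_{i<j}F_i-\sum_{i\le j}D_i=Nt_j-b(B_j)-(D_j+\Lambda_j). \tag{8}$$

Suppose $j<k$. By (5), there are sets $S\subseteq G_j$ and $T\subseteq U_j$ with $|T|=t_j+|S|$ such that

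- $S$ contains all $r\in G_j$ with $b_r>N-\theta_j$ and none with $b_r<N-\theta_j$;
- $T$ contains all $r\in U_j$ with $b_r>\theta_j$ and none with $b_r<\theta_j$.

Then $f_j=b(S)+b(T)-N|S|$. The set $W=B_j\cup S\cup T$ has parameters $2|S|$ and $0$, so it is balanced. The right side of (8) equals $N|W|/2-b(W)$, which is nonnegative by (4).

Suppose $j=k$. If $q\le0$, then $\tau_k\le N/2$ and $D_k=0$. If $q\ge1$, then $\tau_k\ge\theta_k$, and every large user outside $B_k$ has $b_r\ge\theta_k$. Hence
$$D_k+\Lambda_k=t_k\theta_k+\sum_{r\in W_*\setminus B_k}(b_r-\theta_k)+\delta(q-1)=b(W_*\setminus B_k)-\frac{qN}{2}-\delta .$$
The right side of (8) is thus $N|W_*|/2-b(W_*)+\delta$. If the tier is not exceptional, $W_*$ is balanced and (4) applies. Otherwise, add to or remove from $W_*$ a user attaining the minimum that defines $\delta$. The resulting set $W'$ is balanced by Lemma 2.1, and the expression equals $N|W'|/2-b(W')\ge0$. This proves (7). ∎

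Each assigned request defines a move from the slot of the request to the assigned position. By (6), its target exceeds its source. Call a move *low* if it uses a low position, and *high* otherwise. Own moves are high.

List the high moves first, in nondecreasing order of target. Then list the low moves, in nonincreasing order of target. Apply Lemma 2.2 to this list. The order has two consequences.

**(P1)** *For a request of type (a) or (c), $z_\gamma$ is exactly the requested form.* A later high move has target at least $\beta_\gamma>\alpha_\gamma$. The targets of low moves lie in the intervals $(\tau_{i+1},\theta_i]$ with $i<k$. The source $\alpha_\gamma$ lies in some $(\theta_j,\tau_j]$ with $j<k$, or is at most $\tau_k$. By (6), it avoids those intervals.

**(P2)** *For a low move, $v_\gamma=e_{\beta_\gamma}$.* Every later move has target at most $\beta_\gamma$, and hence source below $\beta_\gamma$.

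### C. Decoding in the Modified Channel

A quantity is *known* from a set of antennas if it equals a fixed $\mathcal O$-linear combination of their observations for all values of the symbols. We prove the following statement by induction on $j$:

> From the antennas $B_j$, we know $x_s$ and $u_s$ for all $s\in B_j$, and $z_\gamma$ for all moves at these antennas.

The statement is empty for $j=1$. Assume it for $j$.

*Step 1: slots above $\theta_j$, from $B_j$.* By the requests (a) and (P1), at most $t_j$ symbols in such a slot $\ell$ remain unknown. The $t_j$ values $u_s(\ell)$, $s\in B_j$, determine them, because square submatrices of $h$ are invertible.

*Step 2: the vector $x_s$ for $s\in G_j$, from $B_j\cup\{s\}$.* By Step 1, $u_s(\ell)$ is known for $\ell>\theta_j$. By (P2), the low moves at $s$ do not affect these slots in (3). The high moves at $s$ have distinct targets above $\theta_j$. Reading (3) upward from slot $\theta_j+1$ therefore gives $z_\gamma$ for all high moves at $s$.

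The own moves of $s$ now give $x_s(1),x_s(2),\dots$ successively in the occupied slots up to $N-\theta_j$, since each correction $\varepsilon_{\gamma s}$ involves only lower symbols of $x_s$. If $j<k$, the requests (b) continue this recursion through the window.

If $j=k$, antenna $s$ has no low moves, so (3) displays $u_s(\ell)$ in every window slot. Subtract the known symbols of $B_k$. If $s$ occupies the slot, then (P1) and Lemma 2.3 give $x_s(\ell)$. If $j>k$, the window is empty. In all cases $x_s$ is known.

*Step 3: the remaining quantities, from $B_{j+1}$.* All $x_s$ with $s\in B_{j+1}$ are now known. Consider a slot $\ell$ in which tier $j$ offers low positions. At most $p_j(\ell)$ of its symbols are unknown. The value $u_s(\ell)$ is known for the $t_j$ antennas of $B_j$. By (3) and (P2), it is also known for the $p_j(\ell)-t_j$ antennas of $G_j$ that offer no position in this slot.

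These equations determine every symbol in the slot. Then (3) gives $z_\gamma$ for the low moves of tier $j$ with target $\ell$. With all $z_\gamma$ at the antennas of $G_j$ known, (3) gives $u_s$ for $s\in G_j$. This completes the induction.

### D. Codebook Generation and Transmission

Let $\iota_r$ be the $N\times b_r$ matrix that includes the first $b_r$ slots. By Step 2, there are $b_r\times N$ matrices $\Pi_{rs}$ over $\mathcal O$, zero unless sender $s$ knows $m_r$, such that $\sum_s\Pi_{rs}h_{r's}\Omega\iota_{r'}$ is the identity for $r'=r$ and zero otherwise.

Take formal adjoints. This operation transposes matrices, reverses products, fixes $\mathbb F$ and changes the sign of each partial derivative. We obtain
$$\iota_{r'}^{\mathsf T}\,\Omega^*\sum_s h_{r's}\Pi_{rs}^*=\begin{cases}I,&r'=r,\\0,&r'\ne r.\end{cases} \tag{9}$$
Choose a nonzero $\Delta\in\mathbb Z[h]$ such that all the operators $\Pi_{rs}^*\Delta$ have coefficients in $\mathbb Z[h]$. A sufficiently high power of a common denominator will do.

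Fix integers $M$ and $Q$, and let $\nu(M)=\binom{K^2+M}{M}$. Let $w_r$ be a vector of $b_r$ polynomials of degree at most $M$. All coefficients, over all users, are independent and uniform on $\{1,\dots,Q\}$. Thus $H(w_r)=b_r\nu(M)\log Q$. Put
$$\xi_s=\sum_r\Pi_{rs}^*(\Delta w_r),\qquad \eta_r=\sum_sh_{rs}\xi_s .$$
By (9), $\iota_r^{\mathsf T}\Omega^*\eta_r=\Delta w_r$, so $\eta_r$ determines $w_r$.

Each $\eta_r(\ell)$ is an integer polynomial of degree at most $M+M_0$, with coefficients at most $C_MQ$ in absolute value. Here $M_0$ is independent of $M$ and $Q$, and $C_M$ is independent of $Q$. Therefore
$$H(\eta_r(\ell))\le H_0:=\nu(M+M_0)\log(2C_MQ+1).$$
Since $\mathbf A$ is generic, evaluation at $h=\mathbf A$ is injective on $\mathbb Z[h]$. From now on we identify these polynomials with their real values.

We use a theorem of Hochman [13, Thm. 1.8], in the form given in [12, Thm. 2]:

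> Let $\eta^{(0)},\eta^{(1)},\dots$ be independent copies of a finitely supported real random variable $\eta$. For all $\rho\in(0,1)$ outside a set of Hausdorff dimension zero, $V=\sum_i\rho^i\eta^{(i)}$ satisfies
> $$\lim_{a\to\infty}\frac{H(\lfloor aV\rfloor)}{\log a}=\min\Big\{1,\frac{H(\eta)}{\log(1/\rho)}\Big\}.$$

Choose $\rho$ with $H_0\le\log(1/\rho)\le H_0+1$ for which this holds for all $KN$ variables $\eta_r(\ell)$.

A code letter of user $r$ is a sequence $\mathbf w_r=(w_r^{(i)})_{i\ge0}$ of independent copies of $w_r$. Generate the users' codebooks independently, with independent letters. Each letter takes $N$ channel uses, in which sender $s$ transmits
$$X_s(\ell)=a\sum_{i\ge0}\rho^i\xi_s^{(i)}(\ell),\qquad \ell=1,\dots,N,$$
where $a=c\sqrt P$. This depends only on messages that sender $s$ knows. The series is bounded, so the power constraint holds for a small constant $c>0$.

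### E. Analysis of the Rates

By random coding, with the other users' letters treated as noise, the rates $I(\mathbf w_r;Y_r(1),\dots,Y_r(N))/N$ are simultaneously achievable.

Fix $r$ and $\ell$. Then $Y_r(\ell)=aV+Z$, where $V=\sum_i\rho^i\eta_r^{(i)}(\ell)$. Let $\kappa=\lfloor\log a/\log(1/\rho)\rfloor$, and let $\boldsymbol\eta$ consist of the first $\kappa$ digits $\eta_r^{(i)}(\ell)$.

As $P\to\infty$, both $H(\lfloor aV\rfloor\mid\boldsymbol\eta)$ and $H(\lfloor aV\rfloor\mid Y_r(\ell))$ stay bounded. The first does so because the remaining digits contribute a bounded amount to $aV$, and the second because the noise has unit variance. Hence
$$I(\boldsymbol\eta;Y_r(\ell))\ge H(\lfloor aV\rfloor)-O(1)=\kappa H(\eta_r(\ell))-o(\kappa),$$
and so $H(\boldsymbol\eta\mid Y_r(\ell))=o(\kappa)$.

These digits, taken over all $N$ slots, determine $w_r^{(0)},\dots,w_r^{(\kappa-1)}$. User $r$ therefore has rate at least $(\kappa H(w_r)-o(\kappa))/N$, and DoF at least
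$$\frac{b_r}{N}\cdot\frac{\nu(M)\log Q}{H_0+1}.$$
Letting $Q\to\infty$ and then $M\to\infty$ gives $d_r$. ∎

## IV. Outer Bound

**Theorem 4.1.** Let $\mathbf A$ be generic. There is a constant $C$, depending only on $\mathbf A$ and the tiers, such that for $P\ge1$ every achievable rate tuple satisfies
$$R(W)\le\frac{|W|}{4}\log P+C\quad\text{for every balanced }W.$$
Consequently, $\mathfrak D=\mathfrak P$.

*Proof.* Put $L=\frac12\log P$ and consider reliable codes of length $n\to\infty$. Inputs and outputs now denote vectors of length $n$, and floors are taken componentwise. Write $x\lesssim y$ if $x\le y+C'n$ for all large $n$, with $C'$ independent of $P$ and of the codes.

Let $\bar Y_r=\lfloor\sum_sa_{rs}X_s\rfloor$. The power constraint gives $H(\bar Y_r)\lesssim nL$. Given $\bar Y_r$, the noiseless output lies in a unit cube, so $I(m_r;Y_r\mid\bar Y_r)\lesssim0$. Fano's inequality then gives
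$$H(m_r\mid\bar Y_r)\lesssim0. \tag{10}$$

Let $W=B_j\cup S\cup T$ be balanced, with parameters $q,q'$. Put $V=B_j\cup S$, and let $\mathbf m$ be the messages of all users outside $V$. The tier structure has two consequences:

- $\mathbf m$ determines $X_s$ for every $s\notin V$;
- $(m_r,\mathbf m)$ determines $X_r$ for every $r\in S$.

Let $\mathcal V$ be the space of real linear forms in $(X_s)_{s\in V}$. Its dimension is $|T|+q'$. For a subspace $\mathcal U$ with a fixed basis $f_1,f_2,\dots$, put
$$\Phi(\mathcal U)=H(\lfloor f_1(X)\rfloor,\lfloor f_2(X)\rfloor,\dots\mid\mathbf m).$$
The floors of the basis forms determine the floor of any fixed form in $\mathcal U$ up to boundedly many choices per channel use. Only finitely many subspaces and bases occur below. Up to $\lesssim$, therefore, $\Phi$ is independent of the basis, monotone and submodular:
$$\Phi(\mathcal U+\mathcal U')+\Phi(\mathcal U\cap\mathcal U')\lesssim\Phi(\mathcal U)+\Phi(\mathcal U'). \tag{11}$$

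Let $\varphi_r=\sum_{s\in V}a_{rs}X_s$. From (10) and the two consequences above,
$$\begin{aligned}
nR(V)&\lesssim H\big((\bar Y_r)_{r\in V}\mid\mathbf m\big)\lesssim\Phi(\mathcal V),\\
\Phi(\langle\varphi_r\rangle)&\lesssim H(\bar Y_r\mid m_r)\lesssim n(L-R_r), && r\in T,\\
\Phi(\langle\varphi_r,X_r\rangle)&\lesssim H(\bar Y_r,m_r)\lesssim nL, && r\in S.
\end{aligned} \tag{12}$$
Since $|T|+q'/2=|W|/2$, it suffices to prove
$$\Phi(\mathcal V)\lesssim n\sum_{r\in T}(L-R_r)+\frac{q'}2\,nL. \tag{13}$$

For $S_0\subseteq S$, let $\mathcal U_0$ be spanned by the $\varphi_r$ with $r\in T\cup S_0$ and the $X_r$ with $r\in S_0$. By (12),
$$\Phi(\mathcal U_0)\lesssim n\sum_{r\in T}(L-R_r)+|S_0|\,nL. \tag{14}$$

*Even $|W|$.* Choose $|S_0|=q'/2$, which is at most $|S|$ because $q\ge0$. The submatrix of $\mathbf A$ with rows $T\cup S_0$ and columns $V\setminus S_0$ is square, hence invertible. Thus $\mathcal U_0=\mathcal V$, and (13) follows.

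*Odd $|W|$.* Now $q,q'\ge3$, so $|S|\ge(q'+3)/2$. Choose $|S_0|=(q'-3)/2$ and three further users $r_1,r_2,r_3\in S$. The submatrix with rows $T\cup S_0$ and columns $V\setminus(S_0\cup\{r_1,r_2,r_3\})$ is square. Hence $X_{r_1},X_{r_2},X_{r_3}$ form a basis of $\mathcal V/\mathcal U_0$.

Write $\varphi_{r_i}\equiv\sum_l c_{il}X_{r_l}$ modulo $\mathcal U_0$. Each $c_{il}$ is $a_{r_ir_l}$ plus a rational function of the gains outside this $3\times3$ block. The $c_{il}$ are therefore algebraically independent.

Let $\mathcal U_i=\mathcal U_0+\langle\varphi_{r_i},X_{r_i}\rangle$. In $\mathcal V/\mathcal U_0$ these are three planes, with normals
$$(0,c_{13},-c_{12}),\qquad(-c_{23},0,c_{21}),\qquad(c_{32},-c_{31},0).$$
The determinant of the normals is $c_{13}c_{21}c_{32}-c_{12}c_{23}c_{31}\ne0$. Consequently,
$$\mathcal U_1+\mathcal U_2=(\mathcal U_1\cap\mathcal U_2)+\mathcal U_3=\mathcal V,\qquad\mathcal U_1\cap\mathcal U_2\cap\mathcal U_3=\mathcal U_0.$$
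Applying (11) twice and then (12), we get
$$2\Phi(\mathcal V)+\Phi(\mathcal U_0)\lesssim\sum_{i=1}^3\Phi(\mathcal U_i)\lesssim3\Phi(\mathcal U_0)+3nL.$$
With (14), this proves (13).

The single-user bounds give $d_r\le1$, so $\mathfrak D\subseteq\mathfrak P$. Theorem 3.1 gives the reverse inclusion. ∎

## V. Corollaries and Discussion

### A. Corollaries

We first specialize to the $K$-user versions of the mechanisms of [1].

**Corollary 5.1.** For generic gains, $\mathfrak D$ consists of the $d\in[0,1]^K$ satisfying:

1. for PrMS, $d_r+d_s\le1$ for all $r\ne s$;
2. for CoMS, $d_1+d(S)\le(|S|+1)/2$ for every set $S$ of primary users with $|S|\notin\{0,2\}$;
3. for CuMS, $d_1+\dots+d_t+d(T)\le t$ for every $t\le K/2$ and every $T\subseteq\{t+1,\dots,K\}$ with $|T|=t$.

**Corollary 5.2.** Let the gains be generic. Suppose the tier containing user $\lceil K/2\rceil$ has $t$ users below it and $t'$ above it. The sum DoF is
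$$\begin{cases}\dfrac K2+\dfrac{t}{2(K-1-t)},&\text{if } t\text{ or }t'\text{ equals }\dfrac{K-1}2,\\[2ex]\dfrac K2,&\text{otherwise.}\end{cases}$$

**Corollary 5.3.** Let $p$ primary users be assisted by $t\ge1$ single-antenna helpers that know all their messages and have none of their own. For generic gains, the sum DoF is $p$ if $p\le t+1$, and $(p+t)/2$ otherwise.

### B. Discussion

1. *The odd inequalities are needed.* The bound of [7] takes a set of senders and a set of receivers. It bounds the total DoF of the messages known only to the former or addressed to the latter by the larger of the two cardinalities. Our even inequalities are instances of it, with senders $V\setminus S_0$ and receivers $T\cup S_0$. For five-user CoMS, the tuple $(0,\frac23,\frac23,\frac23,\frac23)$ satisfies every inequality of that form. Its sum is $8/3$, whereas the sum DoF is $5/2$.

2. *The ranking matters.* With tier sizes $(1,2,2)$ instead of $(1,4)$, the same tuple is achievable. In Section III take $N=6$. Then $\theta_1=4$, and tier $k=2$ is exceptional with $q=3$ and $\delta=1$. It requests one form in each of slots $3$ and $4$, and antenna $1$ offers slots $5$ and $6$.

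3. *The vertices have unbounded denominators.* Tier sizes $(1,m,m)$ have sum DoF $2m^2/(2m-1)$. Time sharing among schemes that give each user $0$, $\frac12$ or $1$ DoF is therefore not enough in general.

4. *Some hypothesis on the gains is necessary.* For one tier of at least three users with nonzero rational gains, the sum DoF is below $K/2$ [17]. Our results do not cover the symmetric gains simulated in [1] and analyzed in [3].

## VI. Conclusions

We placed the three message-sharing mechanisms of [1] in one family of tiered networks and determined the DoF region of every member for generic constant real gains. The only constraints, beyond the single-user bounds, are that balanced sets receive at most half a DoF per user. The result concerns the pre-log, and we have not estimated how fast the scheme approaches it. Sharing patterns that do not come from tiers, and multi-antenna receivers, are left for future work.

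## Appendix

*Proof of Corollary 5.1.* In PrMS every pair is balanced at tier $1$, and no single user is balanced. Averaging the pair inequalities gives $d(W)\le|W|/2$ for every $W$ with at least two members.

In CoMS, tier $1$ gives the pairs containing user $1$. Tier $2$ gives the sets $\{1\}\cup S$, with $q=|S|-1$ and $q'=|S|+1$.

In CuMS, $q+q'\le2$, so a balanced set has $q=0$ or $q'=0$. Its lower half is then an initial segment of the users. Conversely, every set in the statement is balanced with $q'=0$ at tier $t$. ∎

*Proof of Corollary 5.2.* The tuple $(\frac12,\dots,\frac12)$ always lies in $\mathfrak P$. Let $G_j$ be the tier in the statement. At this tier the set of all users has $q=K-2t\ge0$ and $q'=K-2t'\ge0$. If neither equals $1$, this set is balanced and the sum DoF is $K/2$.

Otherwise $K$ is odd. Let $\Sigma=\sum_rd_r$. Lemma 2.1 gives $\Sigma-d_r\le(K-1)/2$ for each of the $K-t$ users outside $B_j$. Adding these inequalities yields
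$$\Sigma\le\frac{(K-t)(K-1)}{2(K-1-t)},$$
which is the stated value.

To attain it, put $d_r=0$ on $B_j$ and $d_r=\frac{K-1}{2(K-1-t)}\in[\frac12,1]$ elsewhere. Let $W$ be balanced at tier $i$.

- If $i<j$, only its part $T$ has positive DoF, and $|T|\le|W|/2$.
- If $i=j$, then $W$ contains $B_j$ and omits at least one user. Hence $d(W)-|W|/2\le(K-1-t)(d_K-\frac12)-\frac t2=0$.
- The case $i>j$ cannot occur, since then $t_i>K/2$. ∎

*Proof of Corollary 5.3.* Take tier sizes $(t,p)$ and set $d_r=0$ on $G_1$. As in the preceding proof, the inequalities at tier $1$ hold automatically. Those at tier $2$ reduce to $d(S)\le(|S|+t)/2$ for $|S|\ge t+2$.

If $p\le t+1$, there are no such constraints. Otherwise $S=G_2$ gives the upper bound. It is attained by giving $t$ primary users one DoF each and the others one half. ∎
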